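# Ad Libraries in Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does publishing a candidate's targeted ads undo their effect? I add an ad library to Titova's (2025) spatial model of verifiable advertising and study elections that a challenger can win only by targeting. The library lists every ad and counts its viewers in each reporting cell, without naming them. Suppose each cell contains someone who never votes for the challenger. Then he can win on exactly those sets of policies where private recommendations would elect him even if voters knew that he would win. If preferences have nonzero slope at the status quo, such a library stops him if and only if there are veto voters on both sides. Under simple majority, with one left bloc, one right bloc and a small enough share of status quo voters, it does not lower his best equilibrium odds at all. By contrast, an exact tracking poll of left and right voters keeps his odds below any positive level on all but a bounded number of dates.

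**Keywords:** ad libraries, targeted advertising, verifiable information, polls

**JEL classification:** D72, D82, D83

## 1. Introduction

In 2018, Facebook and Google opened public libraries of political ads. During the 2020 U.S. election, anyone could look up an ad in Facebook's library and see roughly how often it had been shown. The library also broke its audience down by age, gender and state (Papakyriakopoulos et al., 2022). It did not say which ad any particular voter had seen.

Titova (2025) gives a theoretical case for publishing ads. In her model, a challenger who knows his policy makes true but incomplete statements to voters. In a *polarized* election he needs votes from both sides of the status quo. He cannot win such an election with public statements, but he can win it with private ones. She concludes that publicizing all ads would remove his advantage, because voters who see one another's messages hold a common belief.

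That argument needs voters to know who received each message. This paper asks what happens when they learn everything else. Voters are divided into reporting *cells*, and the library states exactly how many members of each cell saw each ad. Every voter reads the whole library before the election and updates by Bayes' rule.

Theorem 1 identifies what the library accomplishes. In any equilibrium, it reveals whether the challenger will win. If each cell contains one person whose vote he does not use, that is the only constraint it places on him. Theorem 2 determines when this constraint stops him, assuming that preferences have nonzero slope at the status quo:

I. A library with a status quo voter in every cell stops him if and only if a left voter and a right voter each have a veto.

II. Under simple majority with an odd number $n$ of voters, $n_0$ of them at the status quo, the smallest library that stops him has exactly $(n+1)/2-n_0$ cells. When status quo voters are few, its average cell holds about two people.

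The polarized baseline election in Titova (2025) gives a veto to each side, so publication works there. To see how it fails elsewhere, take eleven voters with quadratic preferences who decide by majority. Five have bliss point $-1/4$, one is at the status quo $0$, and five are at $1/4$. The challenger's policy $x$ is uniform on $[-1,1]$.

If $|x|>1/2$, he reveals $x$ and loses. Otherwise he runs two ads, a warm one and a plain one, both of which prove only that $|x|\le 1/2$. He shows the warm ad to the five voters on his own side and to one random voter on the other side. Everyone else sees the plain ad. A library with one cell reports six warm ads and five plain ones, whichever side he is on.

A right voter who sees the warm ad puts odds of five to one on $x>0$. Her net payoff $x/2-x^2$ averages $1/24$ on $[0,1/2]$ and $-5/24$ on $[-1/2,0]$, so she is just willing to approve. Left voters reason symmetrically. The challenger therefore wins with probability 50%. With public advertising his odds are zero. With complete secrecy, and even with commitment power, they are still only 50%.

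Propositions 2 and 3 show that the last equality is no accident. Under simple majority with two partisan blocs, it holds for any prior and preferences once the share of status quo voters is small enough. In the symmetric uniform-quadratic case, the threshold is about one sixth.

Audience counts can even help the challenger. Suppose the voting rule is a quota and he values every additional vote. If he merely files a list of ads that he may use, he cannot resist showing everyone the persuasive one, and he loses. If the library also reports each ad's total reach, he can prove that he has rationed it (Proposition 1).

Theorem 3 gives a remedy that names no one. An exact tracking poll that reports his support among left and right voters separately defeats every advertising strategy in the long run.

The closest work beyond Titova (2025) is Salcedo (2019). He shows that a cheap-talk sender who needs only part of an audience of identical receivers gains credibility by misleading a random subset. The random choice of a sixth voter above is his device. Schnakenberg (2015, 2017) also studies cheap talk to voting bodies. I show that a library turns a game of private evidence into one of public evidence and private talk. I characterize its outcomes for opposed voters and any monotone voting rule, with audience counts disclosed and an unused voter in each cell.

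Du, Li and Xu (2026) show that private cheap talk is worthless when every vote matters at the margin, and the second part of Proposition 1 adapts their argument. The first part shows that published counts restore its value. That an observable distribution of messages can supply credibility is the idea of Lin and Liu (2024); see also Chakraborty and Harbaugh (2007).

With a mediator or commitment, public announcements can encode private recommendations when receivers hold private keys (Lehrer and Sorin, 1997; Kuwahara, Mikami and Yamamoto, 2026). Here the sender has neither. Babichenko et al. (2021) let receivers observe specified channels, whereas a library shows all messages anonymously. Finally, Theorem 3 builds on agreement theorems for public aggregates (Aumann, 1976; McKelvey and Page, 1986; Nielsen et al., 1990). It uses only counts of binary choices and gives a bound that is uniform over campaigns, including campaigns that keep sending private information.

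## 2. Model

The prior, preferences and evidence follow Titova (2025). The challenger privately learns his policy outcome $x\in X=[-1,1]$, drawn from an atomless prior $\mu_0$ with full support. The status quo is $0$.

Voter $i\in N=\{1,\dots,n\}$ has bliss point $v_i\in X$ and votes expressively. Her net payoff from approving the challenger is a continuous function $\alpha_i(x)$, determined by $v_i$, with $\alpha_i(0)=0$.

**Assumption 1.** Each $\alpha_i$ is strictly increasing to the left of $v_i$ and strictly decreasing to the right.

**Assumption 2.** Let $\mu\ne\delta_0$ be a belief with $\mathbb E_\mu\alpha_i\ge0$. Then:

- (SC1) $\mathbb E_\mu\alpha_j<0$ whenever $v_iv_j<0$;
- (SC2) $\mathbb E_\mu\alpha_j\ge0$ whenever $v_j<v_i<0$ or $0<v_i<v_j$.

The next assumption is used only in Lemma 1, Theorem 2 and Corollary 1.

**Assumption 3.** If $v_i\neq0$, then $\alpha_i$ has a nonzero derivative at $0$.

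Quadratic preferences, $\alpha_i(x)=2v_ix-x^2$, satisfy all three.

**Elections.** Let $N_L$, $N_0$ and $N_R$ be the sets of voters with negative, zero and positive bliss points. Their sizes are $n_L$, $n_0$ and $n_R$. Members of $P=N_L\cup N_R$ are *partisans*. As in Titova (2025), status quo voters always reject. A person who sees ads but does not vote can be treated as a status quo voter who is ignored by the voting rule.

The challenger wins if the set of approving voters belongs to a monotone family $\mathcal D$ of *decisive* coalitions. Throughout, the election is **polarized**: $P$ is decisive, but $N_L$ and $N_R$ are not. Let $\mathcal D^*$ be the family of decisive subsets of $P$. Each of them contains a left voter and a right voter. A *veto voter* belongs to all of them.

A *quota rule* requires $q$ approvals. Polarization then means $\max\{n_L,n_R\}<q\le n_L+n_R$. The *surplus* is
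$$s=n_L+n_R-q<\min\{n_L,n_R\}.$$
*Simple majority* means that $n$ is odd and $q=(n+1)/2$. In that case $n_0\ge1$ and $s=q-1-n_0$.

**Ads and libraries.** An ad is a pair $(m,j)$. Its *content* $m\subseteq X$ is a Borel set that must contain $x$. Its *wording* $j\in\mathbb N$ is payoff-irrelevant. The challenger shows one ad to each voter. Voters with the same bliss point may see different ads; Titova's targeting by bliss point corresponds to distinct $v_i$.

A partition of $N$ into cells is fixed in advance. The *library* reports the multiset of ads shown in each cell. Each voter sees her own ad and the library, and then votes.

**Equilibrium.** In an equilibrium:

1. at every $x$, the challenger uses only optimal ad profiles;
2. a partisan approves if and only if her expected net payoff is nonnegative;
3. beliefs follow Bayes' rule on the path;
4. every belief is concentrated on the intersection of the contents in the library.

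The challenger may randomize. Formally, his strategy is a Markov kernel from $X$ to $M^N$, for some measurable space $M$ of ads; deviations are not restricted to $M$. On $M^N$, votes are measurable and beliefs are regular conditional distributions. The library reveals the measurable events that are invariant under permutations within cells.

A set $W$ is *implementable* if, in some equilibrium, he wins when $x\in W$ and loses otherwise. His *odds* are his ex-ante probability of winning. A library *protects the status quo* if his odds are zero in every equilibrium.

## 3. Analysis

### What a Library Reveals

**Definition 1.** A *plan* on a Borel set $W$ is a measurable map $\psi:W\to\Delta\mathcal D^*$. Let $\psi_i(x)$ be the probability that the coalition drawn at $x$ contains $i$. The plan is *obedient* if
$$\int_W\alpha_i(x)\psi_i(x)\,d\mu_0(x)\ge0\qquad\text{for all }i\in P.\tag{1}$$
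The set $W$ is *self-sustaining* if it contains $0$ and has an obedient plan.

Condition (1) says that a voter who is asked to approve will do so even when she knows that the challenger is going to win. Secret advertising is less demanding, because a voter can also be persuaded by policies outside $W$ that she likes.

**Theorem 1.** *Consider a polarized election with any library.*

1. *In every equilibrium, there is a self-sustaining set $W$ such that the challenger wins when $x\in W$ and loses otherwise. The library almost surely reveals whether $x\in W$.*
2. *A self-sustaining set is implementable if it has an obedient plan that leaves some voter in each cell out of every coalition it uses.*

*In particular, if every cell contains a status quo voter, the implementable sets are exactly the self-sustaining sets.*

**Proof.** *Part 1.* Let $H$ be the set of winning ad profiles. At each $x$, the challenger wins with probability one if some profile in $H$ is available, and with probability zero otherwise. Let $W$ be the set of policies at which he wins. It is Borel because his winning probability is measurable in $x$. It contains $0$ because all partisans approve when he reveals that $x=0$.

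Let $\bar H$ be the set of profiles obtained from $H$ by permuting ads within cells. Permuting ads does not affect their truth. Hence no profile in $\bar H$ is available at any $x\notin W$. Up to a null set, the event $\{x\in W\}$ therefore equals the event that the profile lies in $\bar H$, which the library reveals.

For $x\in W$, let $\psi(x)$ be the distribution of the set of approving voters. Partisan $i$ can tell whether the event "$i$ approves and $x\in W$" has occurred. On that event, her conditional expectation of $\alpha_i$ is nonnegative. Taking expectations gives (1).

*Part 2.* Let $\psi$ be the plan on $W$, and let $z_C$ be an unused voter in cell $C$.

*On-path behavior.* If $x\notin W$, the challenger reveals $x$ to everyone. If $x\in W$, he draws $D$ from $\psi(x)$ and prepares the $n$ ads $(W,i)$, $i\in N$. Each $i\in D$ receives $(W,i)$. In each cell $C$, he rotates the remaining ads $(W,i)$, $i\in C\setminus D$, cyclically among the members of $C\setminus D$.

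The resulting library $\ell^*$ does not depend on $x\in W$ or on $D$. If $i\in C\setminus D$ and $i\ne z_C$, the cycle contains both $i$ and $z_C$, so $i$ does not receive $(W,i)$. Thus each voter other than the $z_C$ receives her own wording exactly when she belongs to $D$.

*Beliefs.* At $\ell^*$, a voter uses Bayes' rule if her observation has positive probability, and believes $\delta_0$ otherwise.

At any other library, let $I$ be the intersection of its contents. All voters believe $\delta_y$, where $y\in I$ minimizes the number of partisans with $\alpha_i(y)\ge0$. These are the usual skeptical beliefs of disclosure games (see Titova and Zhang, 2025), and they are correct when $x$ is revealed. All partisans approve $0$, whereas any other policy is approved by at most one side. So $y\neq0$ unless $I=\{0\}$.

*No profitable deviations.* By (1), every member of $D$ approves, so the challenger wins on $W$. If $x\notin W$, he cannot produce $\ell^*$. Every library he can produce induces a common belief $\delta_y$ with $y\ne0$, and he loses. ∎

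Once every cell contains a status quo voter or a nonvoter, the choice of cells is irrelevant. A breakdown by age, district or party then permits the same outcomes as no breakdown.

### When a Library Protects the Status Quo

**Lemma 1.** *Suppose Assumption 3 holds. Let $S\in\mathcal D^*$ remain decisive after the removal of any one of its left members. Then some interval $[-a,b]$ with $a,b>0$ has an obedient plan that uses only members of $S$. The same holds with left and right exchanged.*

**Proof.** Let $S$ have $k$ left members. Use $S$ when $x\le0$. When $x>0$, remove one left member uniformly at random. Fix $\rho\in(1-1/k,1)$ and put
$$G_-(a)=\int_{-a}^0|x|\,d\mu_0,\qquad G_+(b)=\int_0^b x\,d\mu_0.$$
Both functions are continuous, strictly increasing and zero at zero. For small $b$, we can therefore choose $a$ with $G_-(a)=\rho G_+(b)$, and $a\to0$ as $b\to0$.

Since $\alpha_i(x)=\alpha_i'(0)x+o(|x|)$, the integral in (1) equals
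$$|\alpha_i'(0)|\,G_+(b)\,\bigl(\rho-(1-1/k)+o(1)\bigr)$$
for a left member of $S$, and
$$|\alpha_i'(0)|\,G_+(b)\,\bigl(1-\rho+o(1)\bigr)$$
for a right member. Both are positive for small $b$. ∎

**Theorem 2.** *Consider a polarized election that satisfies Assumption 3.*

1. *A library with a status quo voter in every cell protects the status quo if and only if there are both a left veto voter and a right veto voter.*
2. *Under a quota rule with $n_0\ge1$, the smallest number of cells in a library that protects the status quo is $s+1$.*

**Proof.** *Part 1.* Suppose a left voter $i$ and a right voter $j$ have vetoes. Every plan then has $\psi_i=\psi_j=1$. If a self-sustaining set $W$ had positive measure, both voters would approve under $\mu_0(\cdot\mid W)$, contrary to (SC1). By Theorem 1, the library protects the status quo.

If one side has no veto voter, Lemma 1 applies with $S=P$. Theorem 1 implements the resulting interval.

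*Part 2.* Suppose there are at most $s$ cells. Choose one voter from each, including at least one status quo voter. At most $s-1$ partisans are chosen, so the set $S$ of remaining partisans has at least $q+1$ members. Lemma 1 and Theorem 1 give an equilibrium with positive odds.

Conversely, form $s$ cells that each contain one left voter and one right voter. Put everyone else in a final cell. Each member of a pair can deduce the other's ad from the library, so the two have the same belief. That belief is almost surely not $\delta_0$, since $\mu_0(\{0\})=0$. By (SC1), at most one of them approves.

The pairs thus cost the challenger his whole surplus, and he can win only if all unpaired partisans approve. Since $s<\min\{n_L,n_R\}$, these include a left voter $i$ and a right voter $j$. The plan constructed in Theorem 1 has $\psi_i=\psi_j=1$ almost everywhere on $W$. As in part 1, $\mu_0(W)=0$. ∎

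**Corollary 1.** *Under simple majority and Assumption 3, the smallest library that protects the status quo in a polarized election has $(n+1)/2-n_0$ cells.*

### A Challenger Who Values Every Vote

So far the challenger has been indifferent to his margin of victory. Under a quota rule with one cell, that indifference is unnecessary.

For comparison, define a *registry*. The challenger publicly files a finite list of true ads and shows each voter one ad from the list. He need not use them all, and no counts are reported.

**Proposition 1.** *Consider a polarized election with a quota rule. Let the challenger's payoff be strictly increasing in the number of approvals.*

1. *With a one-cell library, every self-sustaining set of positive measure is implementable, in an equilibrium where the library determines the vote total on the path.*
2. *With a registry, his odds are zero in every equilibrium.*

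The proof is in the appendix. In the eleven-voter example, publishing the reach of each ad raises such a challenger's best odds from zero to 50%.

### Tracking Polls

In the equilibrium of Proposition 1, a poll of total support tells voters nothing new, however often it is repeated. A poll that separates the two sides is different.

Consider dates $t=1,2,\dots$. A *campaign* specifies arbitrary information $\mathcal F_i^t$ for each voter and date, on a probability space where $x\sim\mu_0$. This allows secret ads, commitment, and ads that react to earlier polls.

Partisan $i$ *supports* the challenger at date $t$ if $\mathbb E[\alpha_i\mid\mathcal F_i^t]\ge0$. Let $y_t$ and $z_t$ be the shares of left and right voters who do so. A *tracking poll by side* publishes these two numbers, so that every $\mathcal F_i^t$ contains
$$\mathcal G_t=\sigma(y_1,z_1,\dots,y_{t-1},z_{t-1}).$$
Let $p_t$ be the probability that his supporters at date $t$ are decisive. Let $\eta>0$ be such that every coalition in $\mathcal D^*$ contains at least a share $\eta$ of each side.

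**Theorem 3.** *Consider a polarized election with a tracking poll by side. For every $\delta>0$ there is a finite $T$ such that, in every campaign, $p_t>\delta$ on at most $T$ dates. The bound depends only on $\delta$, $\eta$, the prior, and the preferences of the leftmost and rightmost voters. In particular, $p_t\to0$.*

**Proof.** Let $f$ and $g$ be the net payoffs of the leftmost and rightmost voters, and let $K$ bound $|f|$ and $|g|$. Define the martingales $F_t=\mathbb E[f\mid\mathcal G_t]$ and $G_t=\mathbb E[g\mid\mathcal G_t]$, and put
$$d_t=\|F_{t+1}-F_t\|_2+\|G_{t+1}-G_t\|_2 .$$
Martingale increments are orthogonal, so $\sum_td_t^2\le4K^2$. Write $u^-=\max\{-u,0\}$.

*Support against the public belief moves that belief.* By (SC2), a left supporter has $\mathbb E[f\mid\mathcal F_i^t]\ge0$. She also knows $F_t$. Averaging over left voters gives
$$\mathbb E\bigl[y_t\mathbf 1\{F_t<0\}f\bigr]\ge0.$$
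The factor multiplying $f$ is $\mathcal G_{t+1}$-measurable, so we may replace $f$ by $F_{t+1}$. Hence
$$\mathbb E[y_tF_t^-]\le\mathbb E\bigl[y_t\mathbf 1\{F_t<0\}(F_{t+1}-F_t)\bigr]\le\|F_{t+1}-F_t\|_2 .$$
Adding the corresponding inequality for right voters,
$$\mathbb E[y_tF_t^-+z_tG_t^-]\le d_t.\tag{2}$$

*Winning usually requires such support.* Choose $\varepsilon>0$ with $\mu_0((-\varepsilon,\varepsilon))\le\delta/4$. The set
$$Q=\{\mu\in\Delta X:\mu((-\varepsilon,\varepsilon))\le1/2\}$$
is weak* compact and excludes $\delta_0$. By (SC1), the continuous function $(\mathbb E_\mu f)^-+(\mathbb E_\mu g)^-$ is positive on $Q$. It is therefore at least some $\gamma>0$ there.

By Markov's inequality, the posterior given $\mathcal G_t$ lies outside $Q$ with probability at most $\delta/2$. Suppose $p_t>\delta$. Then, with probability at least $\delta/2$, this posterior lies in $Q$ and $y_t,z_t\ge\eta$. By (2), $d_t\ge\eta\gamma\delta/2$. This can happen on at most $T=(4K/(\eta\gamma\delta))^2$ dates. ∎

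## 4. Baseline Election

I now measure how much a library costs the challenger.

**Definition 2.** A *baseline election* is a polarized election with a quota rule and $n_0\ge1$, in which all left voters have bliss point $L$ and all right voters have bliss point $R$.

Let $\Pi^{\rm lib}$ be the supremum of his equilibrium odds under a library with a status quo voter in every cell. By Theorem 1, it is the supremum of $\mu_0(W)$ over self-sustaining sets.

Let $\Pi^{\rm sec}$ be the supremum of his odds when he can commit to any system of secret signals. It bounds his odds in every advertising game, so $\Pi^{\rm lib}\le\Pi^{\rm sec}$.

### When Publication Costs Nothing

If all right voters approve, the challenger needs a share $\theta_L=(q-n_R)/n_L$ of the left voters. Define $\theta_R=(q-n_L)/n_R$ likewise. For $v\in\{L,R\}$, let $B_v=\int\max\{\alpha_v,0\}\,d\mu_0>0$. Let $K$ bound $|\alpha_L|$ and $|\alpha_R|$.

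**Proposition 2.** *In a baseline election, $\Pi^{\rm lib}=\Pi^{\rm sec}$ whenever*
$$\max\{\theta_L,\theta_R\}\le\frac{\min\{B_L,B_R\}}{2K}.$$

Under simple majority, $n_L,n_R\ge q-n_0$, so both $\theta_L$ and $\theta_R$ are at most $n_0/(q-n_0)$. The condition therefore holds whenever status quo voters are a small enough share of the electorate.

The intuition comes from Theorem 1. A library only prevents the challenger from using losing policies to make his ads persuasive. When he needs few votes from the other side, it is optimal to win with every policy that either bloc likes. The remaining policies were of no use to him anyway.

### Comparative Statics

For the rest of this section, preferences are quadratic and the prior is uniform.

**Lemma 2.** *Consider a quota rule and $w\in(0,1]$. Let $S$ be a set of partisans whose bliss points, counted with multiplicity, are symmetric about zero and satisfy $|v_i|\ge w/3$. If*
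$$\sum_{i\in S}\frac{3|v_i|}{3|v_i|+w}\ge q,$$
*then $[-w,w]$ has an obedient plan that uses only members of $S$.*

**Proposition 3.** *Consider a baseline election with quadratic preferences, a uniform prior, $n_L=n_R$ and $-L=R\le1/2$.*

1. *$\Pi^{\rm lib}=\min\{1,\,3Rs/q\}$, and this value is attained.*
2. *$\Pi^{\rm lib}=\Pi^{\rm sec}$ if and only if $s/q\ge2/3$.*
3. *Any library with $c<s/2$ cells, however they are drawn, admits an equilibrium with odds $\min\{1,\,3R(s-2c)/q\}$.*

Under simple majority, put $\sigma=(n_0+1)/(n+1)$. Then
$$\Pi^{\rm lib}=\min\{1,\,3R(1-2\sigma)\},$$
and publication is costless exactly when $\sigma\le1/6$. The introductory example lies on this boundary. The odds rise as the blocs move apart and fall as the quota rises.

Large odds do not require blocs. Let an odd number of voters be evenly spaced on $[-1,1]$, under simple majority and a one-cell library. For $w=4/5$, take all voters with $|v_i|\ge4/15$. The sum in Lemma 2, divided by $n$, converges to
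$$\int_{4/15}^1\frac{3v}{3v+4/5}\,dv=\frac{11}{15}-\frac4{15}\ln\frac{19}{8}>0.502 .$$
For large $n$, the challenger thus has an equilibrium in which he defeats the median voter's bliss point with probability 80%, although all his ads are published.

## 5. Discussion and Conclusion

A library makes the challenger's evidence public, but it leaves him free to choose who sees which ad. That choice is informative, and it is often enough to elect him.

**Equilibrium selection.** The positive results describe what the challenger can achieve in some equilibrium. An equilibrium with zero odds also exists. As in Titova (2025), voters understand his strategy. The construction in Theorem 1 requires each voter to recognize her own wording, whereas the one in Proposition 1 uses two ads that all partisans read in the same way.

**Cells without an unused voter.** Part 1 of Theorem 1 bounds the challenger's odds from above for every library. Part 2 bounds them from below, because he can give up one vote per cell. I do not determine the exact odds for arbitrary cells. Proposition 3 shows that in the symmetric case the bounds differ by at most $6Rc/q$.

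**The limits of polling.** Theorem 3 assumes exact polls and sincere answers. It bounds the number of dates favorable to the challenger, but does not say when they occur. If he knows the election date and can advertise after the last poll, he can save his campaign until then. If instead the date is drawn uniformly from $T'$ dates, independently of the campaign, his odds are at most $\delta+T/T'$.

## References

Aumann, R. (1976). Agreeing to disagree. *Annals of Statistics* 4.

Babichenko, Y., I. Talgam-Cohen, H. Xu and K. Zabarnyi (2021). Multi-channel Bayesian persuasion. arXiv:2111.09789.

Chakraborty, A. and R. Harbaugh (2007). Comparative cheap talk. *Journal of Economic Theory* 132.

Du, Z., Y. Li and B. Xu (2026). Going public: Communication in collective decisions. arXiv:2605.03621.

Kuwahara, K., S. Mikami and Y. Yamamoto (2026). Public vs private communication in Bayesian games. arXiv:2612.43542.

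Lehrer, E. and S. Sorin (1997). One-shot public mediated talk. *Games and Economic Behavior* 20.

Lin, X. and C. Liu (2024). Credible persuasion. *Journal of Political Economy* 132.

Madow, W. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.

McKelvey, R. and T. Page (1986). Common knowledge, consensus, and aggregate information. *Econometrica* 54.

Nielsen, L., A. Brandenburger, J. Geanakoplos, R. McKelvey and T. Page (1990). Common knowledge of an aggregate of expectations. *Econometrica* 58.

Papakyriakopoulos, O., C. Tessono, A. Narayanan and M. Kshirsagar (2022). How algorithms shape the distribution of political advertising: Case studies of Facebook, Google, and TikTok. arXiv:2206.04720.

Salcedo, B. (2019). Persuading part of an audience. arXiv:1903.00129.

Schnakenberg, K. (2015). Expert advice to a voting body. *Journal of Economic Theory* 160.

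Schnakenberg, K. (2017). Informational lobbying and legislative voting. *American Journal of Political Science* 61.

Titova, M. (2025). Targeted advertising in elections. arXiv:2509.10422.

Titova, M. and K. Zhang (2025). Persuasion with verifiable information. arXiv:2510.08251.

## Appendix

Integrals are with respect to $\mu_0$. Write $u^+=\max\{u,0\}$.

### Proof of Proposition 1

*Part 1.* Take an obedient plan on $W$, where $\mu_0(W)>0$. The set $W$ has points on both sides of zero. Indeed, if $W\subseteq[0,1]$, then (1) forces $\psi_i=0$ almost everywhere for every left voter. This is impossible, because every coalition in $\mathcal D^*$ contains one. The other side is symmetric.

For $x\in W\setminus\{0\}$, modify the drawn coalition as follows. Add every partisan with $\alpha_i(x)\ge0$. Then remove members with $\alpha_i(x)<0$, in order of index, until exactly $q$ remain. This is possible because fewer than $q$ partisans have $\alpha_i(x)\ge0$. Both steps preserve (1).

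The challenger shows $(W,1)$ to these $q$ voters and $(W,2)$ to everyone else. Call the resulting library $\ell^*$. If $x\notin W$ or $x=0$, he reveals $x$.

At $\ell^*$, a partisan who sees $(W,1)$ approves, by (1). A partisan who sees $(W,2)$ learns that $\alpha_i(x)<0$ and rejects. If either observation has probability zero, the same actions follow from the beliefs $\delta_0$ and $\delta_y$, respectively, where $y\in W$ lies on the other side of zero from $v_i$. At all other libraries, use the beliefs from the proof of Theorem 1.

A profile with library $\ell^*$ earns at most $q$ votes, and the prescribed profiles earn exactly $q$. Any other profile available at $x$ earns at most as many votes as revealing $x$. That number is below $q$ if $x\ne0$, and is the largest possible if $x=0$. Finally, $\ell^*$ is unavailable outside $W$. The strategy is therefore optimal at every $x$.

*Part 2.* Given the list he files, the challenger shows each voter an ad that she approves whenever the list contains one. Otherwise he could gain her vote without changing anyone else's observation. The set of approving voters is thus a function of the list.

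Suppose that this set equals some $D\in\mathcal D^*$ with positive probability. Let $\mu$ be the distribution of $x$ conditional on that event. It is atomless. Every voter can tell whether the event has occurred, so $\mathbb E_\mu\alpha_i\ge0$ for all $i\in D$. This contradicts (SC1). ∎

### Proof of Proposition 2

Fix any system of signals, and let $p(x)$ be the probability of winning at $x$. Let $b_v(x)$ be the expected share of bloc $v$ that approves, conditional on $x$ and on winning. Set $b_v(x)=1$ where $p(x)=0$. The pair $b=(b_L,b_R)$ lies in
$$\mathcal T=\{b\in[0,1]^2:n_Lb_L+n_Rb_R\ge q\},$$
the triangle with vertices $(1,1)$, $(\theta_L,1)$ and $(1,\theta_R)$. Voters approve only when their expected net payoff is nonnegative, so
$$\int p\,b_v\,\alpha_v^-\le\int\alpha_v^+=B_v .\tag{3}$$

**Step 1: Win with every policy that some bloc likes.** Let $A=\{\alpha_L\ge0\}\cup\{\alpha_R\ge0\}$ and $\theta=\max\{\theta_L,\theta_R\}$. Put
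$$t=\int_A(1-p),\qquad u=\int_{A^c}p,\qquad C_v=\int_{A^c}p\,b_v\,\alpha_v^- .$$
Let $\phi=\min\{1,t/u\}$, with $\phi=1$ if $u=0$. Then $\phi\ge t$ and $\phi u\le t$.

Define $p'=1$ on $A$ and $p'=(1-\phi)p$ on $A^c$, so that $\int p'\ge\int p$. Define $b'=(1,\theta_R)$ on $A\cap[-1,0)$, $b'=(\theta_L,1)$ on $A\cap[0,1]$, and $b'=b$ on $A^c$. Then
$$\int p'b_v'\alpha_v=B_v-\Gamma_v,\qquad\text{where }\ \Gamma_v=\theta_v\int_A\alpha_v^-+(1-\phi)C_v .$$

If $C_v\le\theta K$, then $\Gamma_v\le2\theta K\le B_v$. If $C_v>\theta K$, then $b_v\ge\theta_v$, $\phi\ge t$ and (3) give
$$\Gamma_v\le\int_Ap\,b_v\alpha_v^-+\theta Kt+C_v-tC_v\le\int p\,b_v\alpha_v^-\le B_v .$$
In both cases $\int p'b'_v\alpha_v\ge0$.

**Step 2: Construct a self-sustaining set.** Lyapunov's convexity theorem implies that, under an atomless measure, a $[0,1]$-valued function can be replaced by an indicator without changing its integrals against finitely many integrable functions. Apply this on $A^c$ to $p'$ and the functions $1$, $b_L\alpha_L$ and $b_R\alpha_R$. We obtain a Borel set $W\supseteq A$ with
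$$\mu_0(W)=\int p'\qquad\text{and}\qquad\int_Wb'_v\alpha_v\ge0\quad\text{for }v\in\{L,R\}.$$

Each vertex of $\mathcal T$ is generated by a lottery over $\mathcal D^*$ that treats members of a bloc alike. For example, $(\theta_L,1)$ results from taking all right voters and $q-n_R$ left voters chosen uniformly at random. Mixing these lotteries with the barycentric coordinates of $b'(x)$ gives a plan with $\psi_i=b'_{v_i}$.

This plan is obedient, so $\Pi^{\rm lib}\ge\mu_0(W)\ge\int p$. Taking the supremum over systems of signals completes the proof. ∎

### Proof of Lemma 2

Let $\tau_i=(3|v_i|-w)/(3|v_i|+w)$. Include $i\in S$ with probability one when $x$ is on her side of zero, and with probability $\tau_i$ when it is on the other side. Her integral in (1) is
$$\tfrac12\Bigl[\bigl(|v_i|w^2-w^3/3\bigr)-\tau_i\bigl(|v_i|w^2+w^3/3\bigr)\Bigr]=0 .$$
By symmetry, the inclusion probabilities at each $x\ne0$ sum to $\sum_{i\in S}(1+\tau_i)/2\ge q$.

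To realize them, use systematic sampling (Madow, 1949). Starting at zero, lay half-open intervals of these lengths end to end. Draw $U$ uniformly from $[0,1)$, and select the voters whose intervals meet $U+\mathbb Z$. Each voter is selected with the required probability, and at least $q$ are always selected. At $x=0$, use $S$. ∎

### Proof of Proposition 3

Write $\theta=\theta_L=\theta_R$ and $w=3Rs/q$. Note that $(1-\theta)/(1+\theta)=s/q$.

**Lower bounds.** Suppose $s>0$. Lemma 2 applies with $S=P$ and half-width $\min\{1,w\}$, because $|P|=q+s$ and $s<q$. Theorem 1 then gives an equilibrium with odds $\min\{1,w\}$. If $s=0$, the set $\{0\}$ is implementable.

For part 3, choose one voter from each cell. Set aside $c$ left voters and $c$ right voters, including all the chosen partisans. Apply the same argument to the remaining $q+s-2c$ partisans.

**Upper bound on $\Pi^{\rm lib}$.** Assume $w<1$, as otherwise there is nothing to prove. Let $h(x)=2w|x|/3-x^2$. Every $b\in\mathcal T$ has $|b_R-b_L|\le1-\theta$ and $b_L+b_R\ge1+\theta$. Hence
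$$b_L\alpha_L+b_R\alpha_R=2Rx(b_R-b_L)-x^2(b_L+b_R)\le(1+\theta)h(x).\tag{4}$$
Summing (1) over partisans shows that $\int_Wh\ge0$ for every self-sustaining $W$. If $w=0$, this forces $\mu_0(W)=0$.

If $w>0$, the function $h+w^2/3=(w-|x|)(|x|+w/3)$ is nonnegative exactly on $J=[-w,w]$. Also $\int_Jh=0$ and $\mu_0(J)=w$. Therefore
$$\frac{w^2}3\,\mu_0(W)\le\int_W\Bigl(h+\frac{w^2}3\Bigr)\le\int_J\Bigl(h+\frac{w^2}3\Bigr)=\frac{w^2}3\,w .$$
This proves part 1.

**Part 2, when $s/q\ge2/3$.** Here $w\ge2R$, and we may again assume $w<1$. Let
$$e(x)=\alpha_L^++\alpha_R^+=(2R|x|-x^2)^+,$$
which vanishes outside $J$. Consider any system of signals, with winning probability $p(x)$. Sum the partisans' expected net payoffs and use (4) on the event that the challenger wins. This gives
$$0\le(1+\theta)\int ph+\int(1-p)e .$$

Put
$$k=e-(1+\theta)h=\theta(2R|x|+x^2)+(x^2-2R|x|)^+,$$
which is strictly increasing in $|x|$. The previous inequality says that $\int pk\le\int e=\int_Jk$. Consequently,
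$$k(w)\int p\le\int p\,\bigl(k(w)-k\bigr)+\int_Jk\le\int_J\bigl(k(w)-k\bigr)+\int_Jk=k(w)\,w .$$
Thus $\Pi^{\rm sec}\le w=\Pi^{\rm lib}$.

**Part 2, when $s/q<2/3$.** Here $w<2R\le1$. For $w'\ge w$, use the following secret recommendations. If $|x|\le w'$, recommend approval to the whole bloc on the side of $x$ and to a uniformly random share $\theta$ of the other bloc. If $|x|>w'$, recommend approval to each partisan with $\alpha_i(x)\ge0$.

At $w'=w$, a partisan's expected net payoff from following these recommendations is $\int_w^{2R}\alpha_R>0$, because the contribution of $[-w,w]$ is zero. By continuity, it remains positive for some $w'>w$. Hence $\Pi^{\rm sec}\ge w'>\Pi^{\rm lib}$. ∎
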